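\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\IC}{\mathbb C}
\newcommand{\IE}{\mathbb E}
\newcommand{\IP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\br}{\mathbf r}
\newcommand{\ba}{\mathbf a}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Xm}{X_{\min}}

\begin{document}
\title[The threshold for exact localization]{The Threshold for Exact Localization of Arbitrary Point Objects under Random Illumination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many random illuminations the Lasso needs to localize point objects exactly from noisy data. For any sensor array and any fixed complex object on $N$ grid points, $\cO(1+\kappa\log N)$ illuminations suffice. Here $\kappa$ is the largest sum of squared correlations between one grid point and the other objects. When the number of illuminations is large compared with $\log^2N$ and with the norm of the objects' Gram matrix, we find the exact threshold between success and failure.

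For $s$ objects, $n$ random paraxial sensors and $p$ illuminations, it suffices that $np\gtrsim s\log N$ and $p\gtrsim\Lambda\log N$, where $\Lambda$ is the largest number of objects in a Rayleigh cell. The grid may be arbitrarily finer than the Rayleigh length. If $p\gg(\Lambda+\log N)\log N$, the noiseless threshold is $np=s\log N$, and noise shifts it by an explicit factor.
\end{abstract}
\maketitle

\section{Introduction}

An array of aperture $A$, working at wavelength $\lambda$ and range $z_0$, blurs details finer than the Rayleigh length
\[
\ell_R=\lambda z_0/A .
\]
Fannjiang \cite{F} showed that point objects on a much finer grid can still be located exactly if they are probed by many known random waves. Our aim is to find out how many such waves are needed, and which feature of the objects decides the number.

With $n$ sensors, $p$ illuminations and $N$ grid points of spacing $\ell$, the data are
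\begin{equation}\label{model}
Y=\Phi X+E\in\IC^{np},\qquad E\sim{\rm CN}(0,\sigma^2I),\quad\sigma\ge0 .
\end{equation}
The object $X\in\IC^N$ has support $S$ of size $s\ge1$, and $\Xm=\min_{i\in S}|X_i|$. The Lasso with parameter $\beta>0$ is
\begin{equation}\label{lasso}
\min_{Z\in\IC^N}\ \tfrac12\|Y-\Phi Z\|^2+\beta\|Z\|_1 .
\end{equation}
We say that it \emph{localizes exactly} if its minimizer $\hat X$ is unique and has support $S$. Let $G$ be the Gram matrix of the normalized Green vectors of the grid points, and $G_S$ its restriction to $S\times S$. Throughout,
\[
L=\log(N/\delta),\qquad 0<\delta\le 1/e .
\]

The result that we improve is \cite[Theorem 2]{F}.

\begin{proposition}\label{prop:F}
In the paraxial set-up of Section \ref{sec:setup}, let $X$ be real, with uniformly random support and signs. Let $\beta=2\sigma\sqrt{2\log N}$, $\Xm>4\beta$, $N^2\le\frac\delta2e^{K^2/2}$ and $a=\max_{i\ne j}|\IE G_{ij}|$. For suitable constants $a_0,c_0$, the conditions
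\begin{equation}\label{Fcond}
\frac{aK\sqrt2}{\sqrt p}+\frac{2K^2}{\sqrt{np}}\le\frac{a_0}{\log N},\qquad s\le\frac{c_0np}{2\log N}
\end{equation}
imply that the Lasso finds $S$, except with probability
\[
2\delta+\frac{\pi\ell_R}{2\ell}\,n(n-1)\sqrt{\frac{np-1}N}+2n^2p(p-1)e^{-N/(np-1)^2}+\cO(1/N).
\]
\end{proposition}

This guarantee has four limitations. (i) The objects are random and real. (ii) For $n,p\ge2$ the probability bound needs $N\gg(\ell_R/\ell)^2n^5p$ and $N\gg(np)^2$, which confines $s$ below $\sqrt N$. (iii) For $\ell\ll\ell_R$ we have $a\approx1$, so \eqref{Fcond} asks for $p\gtrsim\log^3N$. (iv) The constants are unspecified and there is no converse.

Later work removed some of these limitations for other recovery criteria. Bahmani and Romberg \cite{BR} proved the restricted isometry property with $p\gtrsim s\log N$ random masks. Their bound is uniform over sparse objects but, as they point out, it does not show the benefit of more sensors. Boyer, Bigot and Weiss \cite{BBW} and Chun and Adcock \cite{CA} gave support-dependent conditions for basis pursuit. In our model these involve the $\ell_1$ sums $\max_j\sum_{i\in S}|G_{ij}|$.

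The closest result known to us is due to Adcock, Boyer and Brugiapaglia \cite[Theorem 3.10]{ABB}. In our model their condition reads
\begin{equation}\label{ABB}
p\gtrsim(\|G_S\|+L)\,L .
\end{equation}
It gives an $\ell_2$ error of order $\sqrt s$ times a bound on $\|E\|$, for arbitrary bounded noise. It does not give the support when noise is present.

For Gaussian matrices with independent rows, Wainwright \cite{W} found the sharp threshold for support recovery by the Lasso. That theory does not cover our sensing matrix, in which the $n$ rows of one illumination share the same random phases.

We show that exact localization is governed by the \emph{crosstalk}
\begin{equation}\label{kappa}
\kappa_j=\sum_{i\in S\setminus\{j\}}|G_{ij}|^2,\qquad\kappa=\max_{1\le j\le N}\kappa_j .
\end{equation}
Sums of this type are known from average-case sparse approximation \cite{GRSV,T08}. Theorem \ref{thm1} gives exact localization for every array and every fixed complex object once $p\gtrsim1+\kappa L$. This improves on \eqref{ABB} in two ways. The term $L^2$ is gone, and $\|G_S\|$ is replaced by $\kappa$, which is never larger and can be smaller by a factor $\sqrt s$. Theorem \ref{thm2} identifies the threshold when $p\gg\|G_S\|+L^2$. Without noise it is the solution $p_*$ of
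\[
\sum_{j\notin S}e^{-p_*/\kappa_j}=1 .
\]
Theorem \ref{thm3} evaluates both results in the set-up of Proposition \ref{prop:F}.

As in \cite{CP,W}, we solve the Lasso on $S$ and test the residual off $S$. For complex objects the phases of the restricted solution differ from those of $X$, so there is no closed formula for it. We smooth the penalty, which makes the solution a Lipschitz function of the random phases, and then use concentration.

The other devices are borrowed. The split of a sum into large and small coefficients follows Montgomery-Smith \cite{MS}. The leave-one-out step is in the spirit of \cite{EK}. The conditioning estimate combines the moment comparison method of Bandeira and van Handel \cite{BvH}, used for Wishart-type matrices in \cite{CHZ}, with the graph sums of Mingo and Speicher \cite{MiS}.

Section \ref{sec:setup} describes the model. Section \ref{sec:main} states the theorems and derives them from four lemmas. These are proved in Sections \ref{sec:cond}--\ref{sec:cross}. Section \ref{sec:end} lists what remains open.

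\section{Point scatterers and random illumination}\label{sec:setup}

Let $b_j\in\IC^n$ be the field received by the sensors from a source at the grid point $\br_j$, normalized so that $\|b_j\|=1$. Put $B=[b_1,\dots,b_N]$, so that $G=B^*B$. As in \cite{F}, the $k$-th illumination takes a known value $u_{kj}$ at $\br_j$. The $u_{kj}$ are independent Steinhaus variables, that is, uniform on the unit circle. They are independent of $E$. In the Born approximation the columns of $\Phi$ are
\begin{equation}\label{Phi}
\Phi_j=p^{-1/2}u_j\otimes b_j,\qquad u_j=(u_{kj})_{k=1}^p .
\end{equation}
With $\Sigma_{ij}=u_i^*u_j/p$ we have $\Phi_i^*\Phi_j=G_{ij}\Sigma_{ij}$. For $T\subset S$ we write
\[
H_T=\Phi_T^*\Phi_T=G_T\circ\Sigma_T,\qquad H=H_S,
\]
where $\circ$ is the entrywise product.

The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm. The letter $C$ denotes absolute constants, which may change from line to line. Note that
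\begin{equation}\label{kG}
\kappa_j\le\|B_S^*b_j\|^2\le\|G_S\| .
\end{equation}
If $G_{ij}=s^{-1/2}$ for all $i\ne j$, then $\kappa\le1$ while $\|G_S\|\ge\sqrt s$.

In Theorems \ref{thm1} and \ref{thm2}, $B$ is any fixed matrix with unit columns. The \emph{paraxial set-up} of \cite{F} is the special case $N=M^2$, $\{\br_j\}=\{\ell,2\ell,\dots,M\ell\}^2$ and
\begin{equation}\label{parax}
B_{lj}=n^{-1/2}\exp\big(\imath\pi|\br_j-\ba_l|^2/(\lambda z_0)\big).
\end{equation}
The transverse sensor positions $\ba_l$ are independent and uniform on $\{A/M,2A/M,\dots,A\}^2$, and independent of the illuminations and the noise. The \emph{Rayleigh cells} are the translates of $(0,\ell_R]^2$ by $\ell_R\mathbb Z^2$. We denote by $\Lambda$ the largest number of objects in one cell.

\subsection{Reduction to random phases}\label{sec:phases}
Let $\Omega$ be a diagonal unitary matrix. The minimizers of \eqref{lasso} for the pair $(\Phi,\Omega X)$ are $\Omega$ times those for $(\Phi\Omega,X)$, and $\Phi\Omega$ has the law of $\Phi$. So the probabilities in our theorems do not depend on the phases of $X$. In the proofs we may therefore take
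\[
X_i=|X_i|z_i,\qquad z_i=e^{\imath\phi_i},\qquad i\in S,
\]
where the $\phi_i$ are uniform on $[0,2\pi]$ and independent of each other and of everything else. We also write $E=\sigma E_0$ with $E_0\sim{\rm CN}(0,I)$.

\subsection{Standard inequalities}
If $P,Q\succeq0$, then Schur's product theorem gives
\begin{equation}\label{schur}
P\circ Q\succeq0,\qquad\|P\circ Q\|\le\|P\|\max_iQ_{ii}.
\end{equation}

Let $Z=\sum_ka_k\omega_k$, where the $\omega_k$ are independent Steinhaus variables and $a\neq0$. The multinomial expansion gives $\IE|Z|^{2m}\le m!\|a\|^{2m}$. Hence for $0\le x<1$,
\begin{equation}\label{stein}
\IE e^{x|Z|^2/\|a\|^2}\le\frac1{1-x},\qquad\IP(|Z|\ge t)\le\frac{e^{-xt^2/\|a\|^2}}{1-x}.
\end{equation}

Each $\phi_i$ can be realized as a $\sqrt{2\pi}$-Lipschitz function of a standard Gaussian variable. The Gaussian concentration and Poincar\'e inequalities \cite{BLM} thus give, for complex functions $g$ of $(\phi,E_0)$,
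\begin{align}
\IP\big(|g-\IE g|>C\,{\rm Lip}(g)\sqrt t\big)&\le e^{-t},\qquad t\ge1,\label{conc}\\
\IE|g-\IE g|^2&\le C\,\IE|\nabla g|^2 .\label{poinc}
\end{align}
In \eqref{poinc}, $g$ is locally Lipschitz and $|\nabla g|$ is its local Lipschitz constant.

\section{Main results for arbitrary point objects}\label{sec:main}

The first theorem makes no assumption on the coherence or the operator norm.

\begin{theorem}\label{thm1}
There is an absolute constant $C_0$ with the following property. Fix any $B$ with unit columns and any $X\in\IC^N$. Suppose that
\begin{equation}\label{cond1}
p\ge C_0(1+\kappa L),\qquad\beta\ge2\sigma\sqrt L,\qquad\Xm\ge2\beta .
\end{equation}
Then, with probability at least $1-4\delta$, the Lasso localizes exactly and $\|\hat X-X\|_\infty\le\frac74\beta$. If $G_S\succeq\frac12I$, the first condition may be replaced by $p\ge C_0\kappa L$.
\end{theorem}

\begin{remark}
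The hypotheses of Proposition \ref{prop:F} imply \eqref{cond1} with high probability when $a_0,c_0$ are small, $\delta\ge1/N$ and $p\ge2C_0$. To see this, let $\mu=\max_{i\ne j}|G_{ij}|$. For a uniformly random support, the Chernoff bound for sampling without replacement \cite{H} gives
\[
\kappa\le2s\|B\|^2/N+\mu^2L
\]
with probability at least $1-\delta$. On the events used in \cite{F} we have $\mu\le a+K\sqrt{2/n}$ and $\|B\|^2\le p\|\Phi\|^2\le2N/n$. Then \eqref{Fcond} yields $\kappa L\le(4c_0+a_0^2)p$.
\end{remark}

The proofs use a smoothed version of the Lasso. For $i\in S$ and $y\in\IC$ put
\[
f_i(y)=\frac{y}{\max\{|y|,|X_i|/8\}} .
\]
This is the projection of $8y/|X_i|$ onto the unit disc, and it is the gradient of a convex (Huber) function on $\IC=\mathbb R^2$. So $|f_i|\le1$, and $f_i$ is monotone, is $8/|X_i|$-Lipschitz and commutes with rotations. Let $f$ act coordinatewise. For $T\subset S$ define $h^T\in\IC^T$ by
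\begin{equation}\label{smooth}
H_Th^T+\beta f(X_T+h^T)=\Phi_T^*E .
\end{equation}
If $H_T$ is invertible, \eqref{smooth} is the optimality condition of a strongly convex problem and has exactly one solution. Otherwise we set $h^T=0$. Write $h=h^S$.

For each grid point $j$, take $T=S\setminus\{j\}$ and put
\begin{equation}\label{vj}
v_j=(I_p\otimes b_j^*)(E-\Phi_Th^T)\in\IC^p,\qquad
\chi_j=\Phi_j^*(E-\Phi_Th^T)=p^{-1/2}u_j^*v_j .
\end{equation}
The vector $v_j$ is independent of $u_j$.

\begin{proof}[Proof of Theorem \ref{thm1}]
We need two lemmas, which are proved in Sections \ref{sec:cond} and \ref{sec:stab}.

\begin{lemma}\label{lem:cond}
{\rm(a)} If $p\ge C_0(1+\kappa L)$ with $C_0$ large enough, then $H\succeq\frac12I$ with probability at least $1-\delta$. If $G_S\succeq\frac12I$, then $H\succeq\frac12I$ always.

{\rm(b)} If $p\ge\|G_S\|+L$, then $\|H-I\|\le C\sqrt{(\|G_S\|+L)/p}$ with probability at least $1-\delta$.
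\end{lemma}

\begin{lemma}\label{lem:stab}
Fix $\Phi$ with $H\succeq cI$, where $c\ge1/2$.

{\rm(a)} Suppose that $|h_i|\le\frac78|X_i|$ for all $i\in S$. If $|\chi_j|<\beta$ for all $j\notin S$, then the Lasso localizes exactly and $\hat X_S=X_S+h$. If $|\chi_j|>\beta$ for some $j\notin S$, then no minimizer is supported in $S$.

{\rm(b)} For $T\subset S$, the vectors $h^T$ and $\Phi_Th^T$ are $C(\beta+\sigma)$-Lipschitz functions of $(\phi,E_0)$ with mean zero.

{\rm(c)} For $j\in S$ we have $|h_j|\le(\beta+|\chi_j|)/c$.
\end{lemma}

By Lemma \ref{lem:cond}(a), $H\succeq\frac12I$ outside an event of probability $\delta$. For every $j$ define
\[
\zeta_j=\Phi_j^*E-\sum_{i\in S\setminus\{j\}}G_{ji}\Sigma_{ji}h_i .
\]
For $j\notin S$ we have $\zeta_j=\chi_j$. For $j\in S$, equation \eqref{smooth} reads $h_j+\beta f_j(X_j+h_j)=\zeta_j$, so
\begin{equation}\label{hz}
\|h\|_\infty\le\beta+\|\zeta\|_\infty .
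\end{equation}
It suffices to prove $\|\zeta\|_\infty\le\frac34\beta$. Indeed, then $\|h\|_\infty\le\frac74\beta\le\frac78\Xm$ and Lemma \ref{lem:stab}(a) applies.

Each $\Phi_j^*E$ has law ${\rm CN}(0,\sigma^2)$. Hence $\max_j|\Phi_j^*E|\le\sigma\sqrt L\le\beta/2$ outside an event of probability $Ne^{-L}=\delta$. This settles the case $\kappa=0$.

Let $\kappa>0$ and fix $j$. Split $S\setminus\{j\}$ into
\[
T_1=\{i:|G_{ji}|^2>\kappa/L\},\qquad T_2=\{i:|G_{ji}|^2\le\kappa/L\}.
\]
Put $c_i=\min\{1,L|G_{ji}|^2/\kappa\}$ for $i\in S\setminus\{j\}$, so that $\sum c_i\le L$. Given $u_j$, the variables $\sqrt p\,\Sigma_{ji}$ are independent Steinhaus sums with unit coefficient norm. By \eqref{stein},
\[
\IE\exp\Big(\frac p2\sum_ic_i|\Sigma_{ji}|^2\Big)\le\prod_i(1-c_i/2)^{-1}\le e^L .
\]
So outside an event of probability $\delta$ we have $\sum_ic_i|\Sigma_{ji}|^2\le4L/p$ for every $j$. In particular,
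\begin{equation}\label{split}
\sum_{i\in T_1}|\Sigma_{ji}|^2\le\frac{4L}p,\qquad\sum_{i\in T_2}|G_{ji}\Sigma_{ji}|^2\le\frac{4\kappa}p .
\end{equation}

Put $\vartheta=\sqrt{\kappa L/p}\le C_0^{-1/2}$. The first bound in \eqref{split} and the Cauchy--Schwarz inequality give
\[
\Big|\sum_{i\in T_1}G_{ji}\Sigma_{ji}h_i\Big|\le2\vartheta\|h\|_\infty .
\]
For $T_2$ we condition on $\Phi$. By the second bound in \eqref{split}, Lemma \ref{lem:stab}(b) and $\sigma\le\beta$, the sum $\sum_{i\in T_2}G_{ji}\Sigma_{ji}h_i$ has mean zero and Lipschitz constant at most $C\beta\sqrt{\kappa/p}$. By \eqref{conc}, its modulus is at most $C\vartheta\beta$ for every $j$, outside an event of probability $\delta$.

Together with \eqref{hz}, these estimates give
\[
\|\zeta\|_\infty\le\beta/2+C\vartheta\beta+2\vartheta(\beta+\|\zeta\|_\infty)
\]
with probability at least $1-4\delta$. For $C_0$ large this implies $\|\zeta\|_\infty\le\frac34\beta$.
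\end{proof}

The second theorem bounds the probability of success from both sides. Define
\[
\tau_j=\Big(\frac{\sigma^2}{\beta^2}+\frac{\kappa_j}p\Big)^{1/2},\qquad\tau=\max_{1\le j\le N}\tau_j,\qquad\cN(t)=\sum_{j\notin S}e^{-t/\tau_j^2}\quad(t>0).
\]
Terms with $\tau_j=0$ are read as zero.

\begin{theorem}\label{thm2}
For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Fix any $B$ with unit columns and any $X\in\IC^N$. Suppose that
\begin{equation}\label{cond2}
p\ge C_\epsilon\big(\|G_S\|+L^2\big)
\end{equation}
and
\begin{equation}\label{bright}
\Xm\ge\tfrac32\beta\,(1+\tau\sqrt L).
\end{equation}
Then
\[
1-8\delta-\frac2\epsilon\,\cN(1-\epsilon)\ \le\ \IP(\text{exact localization})\ \le\ 7\delta+\exp\Big(-\frac{\cN(1+\epsilon)}{C_\epsilon}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor}
Consider a sequence of problems with $N\to\infty$, $\sigma/\beta\to0$ and $p/(\|G_S\|+\log^2N)\to\infty$. Assume \eqref{bright} with $\delta=1/\log N$, and let
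\[
t_*=\inf\{t>0:\cN(t)\le1\}.
\]
The probability of exact localization tends to $1$ if $\limsup t_*<1$, and to $0$ if $\liminf t_*>1$. For $\sigma=0$ we have $t_*=p_*/p$, where
\[
p_*=\inf\Big\{t>0:\sum_{j\notin S}e^{-t/\kappa_j}\le1\Big\}\le\kappa\log N .
\]
\end{corollary}

\begin{remark}
The failure statement holds however bright the objects are. If $N^c$ empty grid points have $\kappa_j\ge c\kappa$, then $p_*\ge c^2\kappa\log N$. Thus the order $\kappa\log N$ in Theorem \ref{thm1} cannot be improved in general. For a single sensor, $\|G_S\|=s$ and $\kappa_j=s$ off $S$, so $p_*=s\log(N-s)$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm2}]
Put
\[
\nu=\sqrt{(\|G_S\|+L^2)/p},\qquad\hat\tau_j=\|v_j\|/(\beta\sqrt p).
\]
By \eqref{cond2} we may take $\nu$ as small as we like, depending on $\epsilon$. The following estimate is proved in Section \ref{sec:res}.

\begin{lemma}\label{lem:res}
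Suppose that $\nu$ is below a small absolute constant and $\Xm\ge\frac87\beta$. With probability at least $1-3\delta$ we have $\|H-I\|\le C\nu$ and, for all $j\le N$,
\begin{align}
|\hat\tau_j-\tau_j|&\le C\nu\,(\tau_j+L^{-1/2}),\label{res1}\\
\|v_j\|_\infty&\le C\beta\tau_j\sqrt{L+\log p}.\label{res2}
\end{align}
\end{lemma}

We also use Kolmogorov's exponential lower bound \cite[Lemma 8.1]{LT}.

\begin{proposition}\label{prop:K}
For each $\epsilon>0$ there are $t_\epsilon,\eta_\epsilon>0$ such that the following holds. Let $y_k$ be finitely many independent centered real variables with $|y_k|\le m$ and $\sum\IE y_k^2=1$. If $t\ge t_\epsilon$ and $tm\le\eta_\epsilon$, then $\IP(\sum y_k>t)\ge e^{-(1+\epsilon/2)t^2/2}$.
\end{proposition}

\emph{The support.} Given $v_j$, the variable $\chi_j/\beta$ is a Steinhaus sum with coefficient norm $\hat\tau_j$. Apply \eqref{stein} with $x=2/3$. Outside an event of probability $3\delta$,
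\begin{equation}\label{chiS}
|\chi_j|\le\beta\hat\tau_j\sqrt{3L/2}\qquad\text{for all }j\in S .
\end{equation}
Let $\cA$ be the event that \eqref{chiS} and the conclusions of Lemma \ref{lem:res} hold. Then $\IP(\cA)\ge1-6\delta$. Since $\sqrt{3/2}<21/16$, Lemma \ref{lem:stab}(c) and \eqref{res1} show that on $\cA$, for small $\nu$,
\[
|h_j|\le\frac{\beta(1+\hat\tau_j\sqrt{3L/2})}{1-C\nu}\le\tfrac{21}{16}\beta(1+\tau\sqrt L)\le\tfrac78\Xm,\qquad j\in S .
\]
So Lemma \ref{lem:stab}(a) applies on $\cA$.

Let $\cF$ be the $\sigma$-field generated by $(u_i)_{i\in S}$, $\phi$ and $E_0$. The event $\cA$ and all the $v_j$ are $\cF$-measurable. Given $\cF$, the variables $\chi_j$, $j\notin S$, are independent. From now on we work on $\cA$. Put
\[
J=\{j\notin S:\tau_j^2\ge1/(4L)\}.
\]
By \eqref{res1}, $|\hat\tau_j/\tau_j-1|\le C\nu$ for $j\in J$, and $\hat\tau_j^2\le1/(2L)$ for $j\notin S\cup J$.

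\emph{The lower bound.} For $j\notin S\cup J$, \eqref{stein} with $x=1/2$ gives $\IP(|\chi_j|\ge\beta\mid\cF)\le2e^{-L}$. These points contribute at most $2\delta$ in total. For $j\in J$, the choice $x=1-\epsilon/2$ gives
\[
\IP(|\chi_j|\ge\beta\mid\cF)\le\frac2\epsilon e^{-(1-\epsilon/2)/\hat\tau_j^2}\le\frac2\epsilon e^{-(1-\epsilon)/\tau_j^2}
\]
when $\nu$ is small. The union bound proves the first inequality of the theorem.

\emph{The upper bound.} Let $j\in J$ and $y_k=\sqrt2\,\Re(\bar u_{kj}v_{jk})/\|v_j\|$. Given $\cF$, these variables are independent and centered, their variances sum to $1$, and $\sum_ky_k=\sqrt2\,\Re\chi_j/(\beta\hat\tau_j)$. By \eqref{res2},
\[
|y_k|\le m:=C\sqrt{(L+\log p)/p}.
\]
Take $t=\max\{t_\epsilon,\sqrt2/\hat\tau_j\}\le(t_\epsilon+C)\sqrt L$. Since $L\le\nu\sqrt p$ and $\log p\le\sqrt p$, we get $tm\le C(t_\epsilon+C)\sqrt{\nu^2+\nu}\le\eta_\epsilon$ for small $\nu$. Proposition \ref{prop:K} gives
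\[
\IP(|\chi_j|>\beta\mid\cF)\ge e^{-(1+\epsilon/2)(t_\epsilon^2/2+1/\hat\tau_j^2)}\ge c_\epsilon e^{-(1+\epsilon)/\tau_j^2},
\]
where $c_\epsilon\in(0,1]$ depends only on $\epsilon$. The points outside $J$ contribute at most $Ne^{-4L}\le\delta$ to $\cN(1+\epsilon)$. By conditional independence,
\[
\IP\big(|\chi_j|\le\beta\text{ for all }j\notin S\bigm|\cF\big)\le e^{-c_\epsilon(\cN(1+\epsilon)-\delta)_+}\le e^{-c_\epsilon\cN(1+\epsilon)}+\delta .
\]
Lemma \ref{lem:stab}(a) now gives the second inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For each fixed $\epsilon$, \eqref{cond2} holds eventually. Also $\tau\to0$ by \eqref{kG}. We have $\cN(t+\epsilon)\le e^{-\epsilon/\tau^2}\cN(t)$. Thus $t_*<1-2\epsilon$ implies $\cN(1-\epsilon)\le e^{-\epsilon/\tau^2}\to0$, and $t_*>1+2\epsilon$ implies $\cN(1+\epsilon)\ge e^{\epsilon/\tau^2}\to\infty$.
\end{proof}

We now return to random paraxial sensors. The ratio $\ell_R/\ell$ may be arbitrarily large, and it does not appear in the bounds.

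\begin{theorem}\label{thm3}
Consider the paraxial set-up with any $\ell\le\ell_R$ and any fixed $X\in\IC^N$.

{\rm(i)} Suppose that $\beta\ge2\sigma\sqrt L$, $\Xm\ge2\beta$ and
\begin{equation}\label{cond3}
p\ge C\Big(\Lambda+\frac sn\log\frac1\delta\Big)L
\end{equation}
for a large absolute constant $C$. Then, with probability at least $1-5\delta$, the Lasso localizes exactly and $\|\hat X-X\|_\infty\le\frac74\beta$.

{\rm(ii)} Let $N\to\infty$ with $s\le N/2$,
\[
\frac p{(\Lambda+\log N)\log N}\to\infty,\qquad\Big(\frac{\sigma^2}{\beta^2}+\frac s{np}\Big)\log N\to\alpha\in[0,\infty),
\]
and $\Xm\ge2\beta(1+\sqrt\alpha)$. The probability of exact localization tends to $1$ if $\alpha<1$, and to $0$ if $\alpha>1$.
\end{theorem}

\begin{remark}
With the choice $\beta=2\sigma\sqrt{2\log N}$ of Proposition \ref{prop:F}, the transition in (ii) occurs at
\[
s=\frac78\,\frac{np}{\log N}.
\]
Below it, the amplitude condition $\Xm>4\beta$ of that proposition is enough.
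\end{remark}

\begin{remark}
Additional sensors cannot compensate for a cluster. Suppose that an axis-parallel square of side $\ell_R/16$ contains $s'$ objects and $N'$ empty grid points. For two points of this square, $2\pi|\ba_l\cdot(\br_i-\br_j)|/(\lambda z_0)\le\pi/4$, so $|G_{ij}|^2\ge1/2$. Hence $p_*\ge\frac12s'\log N'$, for any number of sensors anywhere in the aperture. This accounts for the term $\Lambda$ in \eqref{cond3}. It is also consistent with the simulations in \cite{F}, where the performance on an under-resolved grid declines as $n$ grows with $np$ fixed.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm3}]
We condition on the sensors and use the following lemma, proved in Section \ref{sec:cross}.

\begin{lemma}\label{lem:cross}
In the paraxial set-up with $\ell\le\ell_R$, put $D=169\Lambda$. Then

{\rm(a)} $\kappa\le C(D+(s/n)\log(1/\delta))$ with probability at least $1-\delta$;

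{\rm(b)} $\IE\max_j|\kappa_j-s/n|\le C(D+\sqrt{Ds/n})$;

{\rm(c)} $\IP(\|G_S\|\ge t)\le s(eD/t)^{tn/s}$ for $t\ge eD$.
\end{lemma}

Part (i) follows from (a) and Theorem \ref{thm1}, since $\Lambda L\ge1$.

For (ii), part (b) shows that $\max_j|\tau_j^2\log N-\alpha|\to0$ in probability. The number $t_*$ lies between $\min_j\tau_j^2\log(N-s)$ and $\tau^2\log(N-s)$, so $t_*\to\alpha$ in probability. It also follows that \eqref{bright}, with $\delta=1/\log N$, holds with probability tending to $1$.

Next apply (c) with $t=\eta p$, where $\eta>0$ is fixed. We have $eD/t\to0$, and eventually $tn/s\ge\eta\log N/(\alpha+1)$. Hence $\|G_S\|/p\to0$ in probability. Finally, $\sigma/\beta\to0$ because $\alpha$ is finite. So the hypotheses of Corollary \ref{cor} hold on sets of sensor configurations whose probability tends to $1$, and (ii) follows.
\end{proof}

\section{Conditioning bound: proof of Lemma \ref{lem:cond}}\label{sec:cond}

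The matrix $H$ is a masked sample covariance matrix. The bounds of \cite{LV,CGT} for such matrices carry multiplicative logarithms, which are too costly at the threshold. We use a moment comparison instead.

\subsection{Graph sums}
\begin{lemma}\label{lem:graph}
Let $P\succeq0$ be an $s\times s$ matrix with $P_{ii}\le1$ and $\|P\|\le d$. Consider a directed multigraph on a vertex set $V$, with loops allowed, whose underlying graph is connected and has no bridge. Fix a root $o\in V$, an index $i_o$, and weight functions $\omega_x$ with $|\omega_x|\le1$. Then
\[
\Big|\sum_{(i_x)_{x\ne o}}\ \prod_{x\ne o}\omega_x(i_x)\prod_{\text{edges }(x,x')}P_{i_xi_{x'}}\Big|\le d^{|V|-1}.
\]
\end{lemma}

\begin{proof}
We use induction on $|V|$. A loop contributes a factor of modulus at most $1$, which can be absorbed in a weight or, at the root, discarded. This removes the loops and settles the case $|V|=1$.

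Suppose that there is a cut vertex $x$. The graph is then a union of two smaller connected bridgeless graphs, on sets $V_1\ni o$ and $V_2$ with $V_1\cap V_2=\{x\}$. By induction with root $x$, the sum over $V_2\setminus\{x\}$ is a function of $i_x$ bounded by $d^{|V_2|-1}$. Normalize it, treat it as a weight (a constant if $x=o$), and apply the induction hypothesis to $V_1$.

Suppose that there is no cut vertex. By the $st$-numbering theorem \cite{LEC}, the vertices can be listed as $o=x_0,x_1,\dots,x_m$ so that $x_m$ is adjacent to $o$ and each of $x_1,\dots,x_{m-1}$ has both an earlier and a later neighbor. Take one edge between $x_m$ and $o$, and move its end at $o$ to a new last vertex, which carries the fixed index $i_o$. The degree of $x_m$ is at least $2$. So each of $x_1,\dots,x_m$ now has an edge to an earlier vertex and an edge to a later one.

Write $P_{ii'}=y_i^*y_{i'}$ with $\|y_i\|\le1$. Let an edge have index $i$ at its later end and $i'$ at its earlier end. Depending on its direction, it contributes $y_i^*y_{i'}$ or $\bar y_i^{\,*}\bar y_{i'}$. Assign to it the family $(y_i)$ or $(\bar y_i)$ accordingly.

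For $1\le k\le m$, let $A_k^-$ be the matrix whose $i$-th column is the tensor product of the $i$-th vectors of the edges joining $x_k$ to earlier vertices. Define $A_k^+$ in the same way with later vertices. Each $(A_k^\pm)^*A_k^\pm$ is a nonempty entrywise product of copies of $P$ and $\bar P$. Its norm is at most $d$ by \eqref{schur}. Therefore
\[
U_k=A_k^+\,{\rm diag}(\omega_{x_k})\,(A_k^-)^*
\]
has norm at most $d$.

Let $\tilde U_k$ be $U_k$ tensored with the identity on the edges that pass from before $x_k$ to after $x_k$. The graph sum equals $\langle y',\tilde U_m\cdots\tilde U_1y\rangle$. Here $y$ and $y'$ are tensor products of copies of $y_{i_o}$ and $\bar y_{i_o}$, so their norms are at most $1$. The sum is thus at most $d^m$ in modulus.
\end{proof}

\subsection{Comparison with a Wishart matrix}
\begin{lemma}\label{lem:mask}
Let $P\succeq0$ be a fixed matrix indexed by $S$, with $P_{ii}\le a$ and $\|P\|\le b$, where $0<a\le b$. With probability at least $1-\delta$,
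\[
\|P\circ(\Sigma_S-I)\|\le C\Big(\sqrt{\frac{a(b+aL)}p}+\frac{b+aL}p\Big).
\]
\end{lemma}

\begin{proof}
By scaling we may take $a=1$. Let $d=\lceil b\rceil$, and let $q$ be an even integer in $[L,L+2]$. Let $g$ be a $p\times s$ standard complex Gaussian matrix whose entries have the phases $u_{ki}$. Put $F=P\circ(g^*g-pI)$. Averaging over the moduli of the entries gives
\begin{equation}\label{jensen}
\IE[F\mid u]=\tfrac\pi4\,p\,P\circ(\Sigma_S-I).
\end{equation}

With the convention $i_{q+1}=i_1$, Wick's formula gives
\[
\IE\prod_{t=1}^q\big(\bar g_{k_ti_t}g_{k_ti_{t+1}}-\mathbf 1\{i_t=i_{t+1}\}\big)=\sum_\rho\prod_{t=1}^q\mathbf 1\{k_t=k_{\rho(t)},\ i_{t+1}=i_{\rho(t)}\}.
\]
Here $\rho$ runs over the permutations of $\{1,\dots,q\}$ without fixed points. Let $c(\rho)$ be the number of cycles of $\rho$. Then
\[
\IE\tr F^q=\sum_\rho p^{c(\rho)}\sum_{i:\ i_{t+1}=i_{\rho(t)}\ \forall t}\ \prod_{t=1}^qP_{i_ti_{t+1}} .
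\]
The inner sum is the graph sum of a $q$-cycle with some vertices identified. This graph is connected and bridgeless. If it has $v(\rho)$ vertices, Lemma \ref{lem:graph} bounds the inner sum by $s\,d^{v(\rho)-1}$. When $P$ is replaced by the $d\times d$ all-ones matrix, the inner sum equals $d^{v(\rho)}$. So for a $p\times d$ standard complex Gaussian matrix $\Gamma$,
\[
\IE\|F\|^q\le\IE\tr F^q\le\frac sd\,\IE\tr(\Gamma^*\Gamma-pI)^q\le s\,\IE\|\Gamma^*\Gamma-pI\|^q .
\]

For $t\ge0$ we have $\|\Gamma^*\Gamma-pI\|\le C(\sqrt{p(d+t)}+d+t)$ with probability at least $1-2e^{-t}$. This is \cite[Theorem 4.6.1]{V}, applied to the real matrix $\sqrt2\,[\Re\Gamma,\Im\Gamma]$. Integrating the tail gives
\[
(\IE\|\Gamma^*\Gamma-pI\|^q)^{1/q}\le C\big(\sqrt{p(d+q)}+d+q\big).
\]
The lemma follows from \eqref{jensen}, Jensen's inequality and Markov's inequality, because $se^{-q}\le\delta$.
\end{proof}

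\subsection{Spectral truncation}
\begin{proof}[Proof of Lemma \ref{lem:cond}]
Part (b) is Lemma \ref{lem:mask} with $P=G_S$. The last claim of (a) follows from \eqref{schur}, since $H-\frac12I=(G_S-\frac12I)\circ\Sigma_S$. It covers the case $\kappa=0$. In the two remaining cases, functions of $G_S$ are taken in the spectral sense.

Suppose that $\kappa\ge1/16$. Put $b=1+\kappa$ and $P=\min\{G_S,b\}$. The inequality $(x-b)_+\le x^2/(4b)$ gives
\[
0\preceq G_S-P\preceq G_S^2/(4b).
\]
Since $(G_S^2)_{ii}=1+\kappa_i\le b$, we obtain $3/4\le P_{ii}\le1$. By \eqref{schur},
\[
H\succeq P\circ\Sigma_S\succeq\big(\tfrac34-\|P\circ(\Sigma_S-I)\|\big)I .
\]
Apply Lemma \ref{lem:mask} with $a=1$. As $b+L\le C\kappa L\le Cp/C_0$, the last norm is at most $1/4$ with probability at least $1-\delta$.

Suppose that $0<\kappa<1/16$. Put $P=(\frac78I-G_S)_+$, so that $\|P\|\le1$ and $G_S\succeq\frac78I-P$. The inequality $(y-\frac18)_+\le2y^2$ gives $P\preceq2(I-G_S)^2$. Thus $P_{ii}\le2\kappa\le1/8$, and
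\[
H\succeq\tfrac78I-P\circ\Sigma_S\succeq\big(\tfrac34-\|P\circ(\Sigma_S-I)\|\big)I .
\]
Apply Lemma \ref{lem:mask} with $a=2\kappa$ and $b=1$. As $b+aL\le2p/C_0$, the same conclusion follows.
\end{proof}

\section{Stability bounds: proof of Lemma \ref{lem:stab}}\label{sec:stab}

\begin{proof}
(a) We have $|X_i+h_i|\ge|X_i|/8>0$, so $f_i(X_i+h_i)=(X_i+h_i)/|X_i+h_i|$. Then \eqref{smooth} is the optimality condition for \eqref{lasso} restricted to vectors supported in $S$. That problem is strictly convex, so $X_S+h$ is its only solution. Its residual is $E-\Phi_Sh$. Hence it solves the full problem if and only if $|\chi_j|\le\beta$ for all $j\notin S$. This proves the second claim.

All minimizers of \eqref{lasso} have the same residual, by strict convexity of the squared norm. If $|\chi_j|<\beta$ off $S$, the optimality conditions force every minimizer to vanish off $S$. This proves the first claim.

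(b) Let primes refer to a second point $(\phi',E_0')$, and put $\Delta=h^T-h'^T$. Subtracting the two equations \eqref{smooth} gives
\begin{multline*}
H_T\Delta+\beta\big[f(X_T+h^T)-f(X_T+h'^T)\big]\\
=\Phi_T^*(E-E')-\beta\big[f(X_T+h'^T)-f(X'_T+h'^T)\big].
\end{multline*}
The last bracket has norm at most $8\|\phi-\phi'\|$, because $|X_i-X_i'|\le|X_i||\phi_i-\phi_i'|$. Take the real inner product with $\Delta$. The first bracket contributes a nonnegative amount by monotonicity, so
\[
\|\Phi_T\Delta\|^2\le\sigma\|E_0-E_0'\|\,\|\Phi_T\Delta\|+8\beta\|\phi-\phi'\|\,\|\Delta\| .
\]
Since $\|\Delta\|\le\sqrt2\|\Phi_T\Delta\|$, both Lipschitz bounds follow. The map $(z,E_0)\mapsto(-z,-E_0)$ preserves the distribution and changes the sign of $h^T$. Hence the mean is zero.

(c) Let $T=S\setminus\{j\}$. Let $h_T$ be the restriction of $h$ to $T$, and put $\Delta=h_T-h^T$. The vector $h_T$ solves \eqref{smooth} with $E$ replaced by $E-\Phi_jh_j$. Let $\Pi$ be the orthogonal projection onto the range of $\Phi_T$. Monotonicity gives
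\[
\|\Phi_T\Delta\|^2\le|\langle\Phi_T\Delta,\Phi_jh_j\rangle|\le\|\Phi_T\Delta\|\,\|\Pi\Phi_j\|\,|h_j| .
\]
Hence $|\Phi_j^*\Phi_T\Delta|\le\|\Pi\Phi_j\|^2|h_j|$. The $j$-th equation for $h$ is
\[
h_j+\beta f_j(X_j+h_j)=\chi_j-\Phi_j^*\Phi_T\Delta .
\]
It follows that $(1-\|\Pi\Phi_j\|^2)|h_j|\le\beta+|\chi_j|$. Finally, $\Phi_j-\Pi\Phi_j=\Phi_Sy$ for a vector $y$ with $y_j=1$. Thus $1-\|\Pi\Phi_j\|^2=y^*Hy\ge c$.
\end{proof}

\section{Residual bound: proof of Lemma \ref{lem:res}}\label{sec:res}

\begin{proof}
By Lemma \ref{lem:cond}(b), $\|H-I\|\le C\nu\le1/2$ with probability at least $1-\delta$. Fix such a $\Phi$. All expectations below are over $(\phi,E_0)$.

Fix $j$, and put
\[
T=S\setminus\{j\},\qquad Q=I_p\otimes b_j^*,\qquad W=Q\Phi_T,\qquad w=h^T+\beta z_T .
\]
The entries of $W$ are $p^{-1/2}u_{ki}G_{ji}$, so each row of $W$ has squared norm $\kappa_j/p$. By \eqref{kG}, $\kappa_j/p\le\nu^2$. We have
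\begin{equation}\label{decomp}
v_j=(QE+\beta Wz_T)-Ww,\qquad\IE\|QE+\beta Wz_T\|^2=p\sigma^2+\beta^2\kappa_j=p\beta^2\tau_j^2 .
\end{equation}
We show that the nonlinear term $Ww$ is of smaller order.

Let $\zeta=\Phi_T^*E-(H_T-I)h^T$. By Lemma \ref{lem:stab}(b), $\zeta$ has mean zero and is $K_1$-Lipschitz with $K_1=C(\sigma+\nu\beta)$. By \eqref{poinc}, $\IE|\zeta_i|^2\le CK_1^2$. Equation \eqref{smooth} reads
\[
h^T_i+\beta f_i(X_i+h^T_i)=\zeta_i .
\]
For $\xi\in\IC$ let $y$ be the solution of $y+\beta f_i(|X_i|+y)=\xi$, and put $g_i(\xi)=y+\beta$. By monotonicity $g_i$ is $1$-Lipschitz. Also $g_i(0)=0$, because $|X_i|-\beta\ge|X_i|/8$. As $f_i$ commutes with rotations, $w_i=z_ig_i(\bar z_i\zeta_i)$. For two values of $(\phi,E_0)$ this gives
\[
|w_i-w_i'|\le2|\zeta_i|\,|\phi_i-\phi_i'|+|\zeta_i-\zeta_i'| .
\]
So for any fixed vector $a\in\IC^T$,
\[
|\nabla(a^*w)|\le2\Big(\sum_i|a_i|^2|\zeta_i|^2\Big)^{1/2}+K_1\|a\| .
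\]
Since $\IE w=0$, \eqref{poinc} yields $\IE|a^*w|^2\le CK_1^2\|a\|^2$. Summing over the rows of $W$ and using $\kappa_j\le\nu^2p$, we obtain
\[
\IE\|Ww\|^2\le C(\sigma^2+\nu^2\beta^2)\kappa_j\le C\nu^2p\beta^2\tau_j^2 .
\]
With \eqref{decomp}, this shows that $|(\IE\hat\tau_j^2)^{1/2}-\tau_j|\le C\nu\tau_j$.

Since $\|Q\|=1$, Lemma \ref{lem:stab}(b) shows that $\|v_j\|$ is $C(\beta+\sigma)$-Lipschitz. As $\sigma\le\beta\tau_j$, the function $\hat\tau_j$ is $C(1+\tau_j)p^{-1/2}$-Lipschitz. By \eqref{conc} and \eqref{poinc}, with probability at least $1-e^{-L}$,
\[
|\hat\tau_j-(\IE\hat\tau_j^2)^{1/2}|\le C(1+\tau_j)\sqrt{L/p}\le C\nu(L^{-1/2}+\tau_j).
\]
A union bound over $j$ proves \eqref{res1} outside an event of probability $\delta$.

Each coordinate of $v_j=QE-Wh^T$ has mean zero. Its Lipschitz constant is at most
\[
\sigma+C(\beta+\sigma)\sqrt{\kappa_j/p}\le C\beta\tau_j .
\]
Apply \eqref{conc} with $t=L+\log p$, and take a union bound over the $Np$ coordinates. This proves \eqref{res2} outside an event of probability $\delta$.
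\end{proof}

\section{Crosstalk bound: proof of Lemma \ref{lem:cross}}\label{sec:cross}

Let $n^{-1/2}\psi_l^*$ be the $l$-th row of $B_S$. The vectors $\psi_l\in\IC^S$ are independent and identically distributed, $\|\psi_l\|^2=s$, and $G_S=n^{-1}\sum_l\psi_l\psi_l^*$.

\subsection{The mean Gram matrix}
We first prove, by the usual Fej\'er kernel argument for the large sieve, that
\begin{equation}\label{sieve}
\IE|\psi_l^*y|^2\le D\|y\|^2,\qquad y\in\IC^S .
\end{equation}
Put $\mathbf t_i=\br_i/(M\ell_R)$. These points lie in $(0,1]^2$ because $\ell\le\ell_R$. The Rayleigh cells become a partition of this square into $M^2$ squares of side $1/M$. After absorbing the quadratic phases of \eqref{parax} in $y$, we have
\[
\IE|\psi_l^*y|^2=M^{-2}\sum_{\mathbf q\in\{1,\dots,M\}^2}\Big|\sum_{i\in S}y_ie^{-2\pi\imath\mathbf q\cdot\mathbf t_i}\Big|^2 .
\]
This can only increase if we sum over all $\mathbf q\in\mathbb Z^2$ with the weight $(2-|q_1|/M)_+(2-|q_2|/M)_+$. The result is a quadratic form in $y$. Its $(i,i')$ entry is $k(t)k(t')$, where $(t,t')=\mathbf t_i-\mathbf t_{i'}$ and
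\[
0\le k(t)=\frac{\sin^2(2\pi Mt)}{M^2\sin^2(\pi t)}\le\min\Big\{4,\frac1{4M^2\,{\rm dist}(t,\mathbb Z)^2}\Big\}.
\]
In one coordinate, cells at cyclic distance $m\ge2$ give $k\le1/(4(m-1)^2)$. So every row sum of the form is at most
\[
\Lambda\Big(3\cdot4+2\sum_{m\ge2}\frac1{4(m-1)^2}\Big)^2\le13^2\Lambda=D .
\]
The norm of a symmetric matrix is at most its largest absolute row sum. This proves \eqref{sieve}.

The matrix Chernoff inequality \cite{T12} concerns a sum of independent positive semidefinite $s\times s$ matrices, each of norm at most $r$. If the mean of the sum has norm at most $D$ and $t\ge eD$, the norm of the sum reaches $t$ with probability at most $s(eD/t)^{t/r}$. Taking $r=s/n$ gives (c).

\subsection{Upper bound}
For every $j$ we have $B_S^*b_j=n^{-1}\sum_lx_l\psi_l$, where $x_l=\sqrt nB_{lj}$ has modulus $1$. We take a supremum over all coefficients with $|x_l|\le1$, which avoids a union bound over the grid.

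Let $\mathcal I\subset\{1,\dots,n\}$, let $\mathcal Y\subset\IC^S$ be a fixed compact set, and let $\varepsilon_l$ be independent random signs. Apply symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT} to the real and imaginary parts of $\psi_l^*y$. With \eqref{sieve} this gives
\begin{equation}\label{symm}
\IE\sup_{y\in\mathcal Y}\sum_{l\in\mathcal I}|\psi_l^*y|\le Cn\sqrt D\sup_{y\in\mathcal Y}\|y\|+C\,\IE\sup_{y\in\mathcal Y}|\Psi^*y|,\qquad\Psi=\sum_{l\in\mathcal I}\varepsilon_l\psi_l .
\end{equation}
Here $\IE\|\Psi\|^2\le ns$. Taking the unit ball for $\mathcal Y$, we get
\begin{equation}\label{ball}
\IE\sup_{|x_l|\le1}\Big\|\sum_{l\in\mathcal I}x_l\psi_l\Big\|=\IE\sup_{\|y\|\le1}\sum_{l\in\mathcal I}|\psi_l^*y|\le C(n\sqrt D+\sqrt{ns}).
\end{equation}

Now $\sqrt\kappa\le Z:=\sup_{\|y\|\le1}n^{-1}\sum_{l=1}^n|\psi_l^*y|$. Moving one sensor changes $Z$ by at most $\sqrt s/n$. The bounded differences inequality \cite{BLM} gives $\IP(Z>\IE Z+t)\le e^{-2nt^2/s}$. Together with \eqref{ball}, this proves (a).

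\subsection{Two-sided bound}
Separating the diagonal terms in $\|B_S^*b_j\|^2$ gives
\begin{equation}\label{diag}
\kappa_j+\mathbf 1\{j\in S\}=\frac sn+\frac1{n^2}\sum_{l\ne l'}\bar x_lx_{l'}\psi_l^*\psi_{l'} .
\end{equation}
We decouple the last sum, as in the cut norm estimates of \cite{RV}. It is four times the average, over all $\mathcal I\subset\{1,\dots,n\}$, of the same sum restricted to $l\in\mathcal I$ and $l'\notin\mathcal I$. For all $j$ at once, the restricted sum has modulus at most
\[
\sup_{y\in\mathcal Y}\sum_{l\in\mathcal I}|\psi_l^*y|,\qquad\mathcal Y=\Big\{\sum_{l'\notin\mathcal I}x_{l'}\psi_{l'}:|x_{l'}|\le1\Big\}.
\]
Apply \eqref{symm} conditionally on $(\psi_{l'})_{l'\notin\mathcal I}$. The mean of $\sup_{\mathcal Y}\|y\|$ is bounded by \eqref{ball}. By independence and \eqref{sieve},
\[
\IE\sup_{y\in\mathcal Y}|\Psi^*y|=\sum_{l'\notin\mathcal I}\IE|\Psi^*\psi_{l'}|\le n\sqrt{Dns}.
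\]
So the mean of the supremum is at most $Cn^2(D+\sqrt{Ds/n})$. Since $D\ge1$, \eqref{diag} now gives (b). \qed

\section{Conclusion}\label{sec:end}

Under random illumination, the Lasso localizes any fixed complex object of sufficient brightness with $\cO(1+\kappa\log N)$ probes, whatever the array. For random paraxial sensors this amounts to order $s\log N$ data and order $\Lambda\log N$ probes, on any grid at or below the Rayleigh length. When $p\gg\|G_S\|+\log^2N$, the crosstalk profile $(\kappa_j)$ and the ratio $\sigma/\beta$ determine the threshold exactly.

We have not determined the sharp constant for smaller $p$. The converse concerns the Lasso, and other decoders may need fewer probes. All statements are for a fixed object on the grid, in the Born approximation, with known illuminations that are independent from one grid point to the next. Correlated illumination and multiple scattering are not covered.

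\end{document}
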